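\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,float}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\PROB}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inlaw}{\stackrel{\mathcal L}{=}}
\newcommand{\isdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\arcsinh}{arcsinh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[Pearson IV]{The Pearson IV distribution: One rejection algorithm for all parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short elementary proof of the theorem of Devroye and Hill that
Pearson IV random variates can be generated exactly in uniformly bounded
expected time. A single rejection loop covers all parameters, does not use the
normalization constant, and takes at most two iterations on average.
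\end{abstract}

\keywords{Random variate generation, Pearson IV distribution, Student-t
distribution, Rejection method, Expected time analysis}
\subjclass[2010]{65C10, 65C05}

\maketitle

\section{The Pearson IV distribution}\label{sec:intro}

A random variable $P_{a,s}$ belongs to type IV of Pearson's system \cite{Pea},
with shape parameters $a>1/2$ and $s\in\RR$, if it has density
\[
f(x)=\frac{\gamma\, e^{s\arctan (x)}}{(1+x^2)^a},\qquad x\in\RR .
\]
The normalization constant $\gamma$ involves the gamma function at a complex
argument. Its value plays no role in this note.

Devroye and Hill \cite{DH} (see also \cite{DH0}) showed that $P_{a,s}$ can be
generated by a method that
\begin{enumerate}
\item[(i)] returns a variate whose density is exactly $f$;
\item[(ii)] has expected time bounded by a constant independent of $a$ and $s$;
\item[(iii)] never evaluates $\gamma$.
\end{enumerate}
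As usual, it costs one unit of time to draw a uniform $[0,1]$ variate, to
perform an arithmetic operation or comparison on real numbers, or to evaluate an
elementary function.

Their proof divides the parameter space into three regions. When $a\ge1$, the
density of $\arctan(P_{a,s})$ is log-concave, and Devroye's universal generator
\cite{D84} applies once the height of that density at its mode has been
estimated. The estimate comes from the gamma function inequalities of Batir
\cite{Bat} and Boyd \cite{Boyd}, or from a trigamma formula for the variance and
an inequality of Fradelizi \cite{Fra}. When $a<1$, log-concavity fails. They
then symmetrize the density and use two further rejection loops, one for $|s|<1$
and one, driven by a gamma generator, for $|s|\ge1$.

Our aim is to prove (i)--(iii) with one envelope and without estimating
$\gamma$. We replace $\arctan$ by $\arcsinh$ and center at the mode. On this
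scale, the logarithmic derivative of the Pearson IV density equals that of a
transformed Student-t density times a factor that is at least one everywhere,
and at most two on one side of the mode. The first bound gives the envelope, and
the second bounds the expected time.

Section \ref{sec:student} describes the proposal, Section \ref{sec:arcsinh}
compares it with the target, and Section \ref{sec:rejection} completes the
proof, with a bound of $4$ on the expected number of iterations. Section
\ref{sec:sharp}, which is not needed for (i)--(iii), lowers the bound to $2$.
Section \ref{sec:bayes} records a Bayesian application.

\section{Student-t distribution}\label{sec:student}

Throughout, $b\isdef 2a-1>0$. If $U$ and $V$ are independent and uniform on
$[0,1]$, then
\[
W=\sin(2\pi V)\sqrt{U^{-1/b}-1}
\]
has density proportional to $(1+w^2)^{-b-1/2}$. This is Bailey's polar method
\cite{Bai}: $\sqrt{2b}\,W$ is Student-t with $2b$ degrees of freedom. To check
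it, note that $R=\sqrt{U^{-1/b}-1}$ satisfies $\PROB\{R>r\}=(1+r^2)^{-b}$. The
point with polar coordinates $(R,2\pi V)$ therefore has density
$(b/\pi)(1+v^2+w^2)^{-b-1}$ at $(v,w)\in\RR^2$, and we integrate out $v$ by
substituting $v=t\sqrt{1+w^2}$.

The change of variable $w=\sinh(z/2)$ now shows that $Z=2\arcsinh(W)$ has density
proportional to
\begin{equation}\label{q}
q(z)\isdef \bigl(\cosh (z/2)\bigr)^{-2b},\qquad z\in\RR .
\end{equation}
The function $q$ is even, $q(0)=1$, and $(\log q)'(z)=-b\tanh(z/2)$.

\section{The arcsinh-mapped density}\label{sec:arcsinh}

The density of $\arcsinh(P_{a,s})$ is $f(\sinh y)\cosh y=\gamma e^{g(y)}$, where
\begin{equation}\label{g}
g(y)\isdef s\arctan(\sinh y)-b\log\cosh y .
\end{equation}
With $m\isdef\arcsinh(s/b)$, we have
\[
g'(y)=\frac{s-b\sinh y}{\cosh y}=-b\,\frac{\sinh y-\sinh m}{\cosh y},
\]
so the mode is at $m$. The centered variable $\arcsinh(P_{a,s})-m$ has density
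proportional to
\begin{equation}\label{h}
h(z)\isdef e^{g(m+z)-g(m)},\qquad z\in\RR .
\end{equation}

\begin{lemma}\label{main}
For all $a>1/2$ and $s\in\RR$, we have $h\le q$ and $\int q\le 4\int h$.
\end{lemma}

\begin{proof}
Changing the sign of $s$ replaces $h(z)$ by $h(-z)$, so we may assume that
$s\ge0$, and hence $m\ge0$. The sum-to-product formulas give
\[
\sinh y-\sinh m=(\cosh y+\cosh m)\tanh\frac{y-m}{2}.
\]
Inserting this in $g'(y)$ at $y=m+z$, we obtain
\begin{equation}\label{key}
(\log h)'(z)=\left(1+\frac{\cosh m}{\cosh (m+z)}\right)(\log q)'(z).
\end{equation}
Both $\log h$ and $\log q$ vanish at $0$, and $(\log q)'(z)$ has the sign of
$-z$. As the factor in parentheses is at least $1$, integration from $0$ to $z$
yields $h(z)\le q(z)$ for all $z\in\RR$. For $z\ge0$ the factor is at most $2$,
so that
\[
h(z)\ge q(z)^2\ge q(2z),\qquad z\ge 0,
\]
where the last step is $\cosh^2(z/2)\le\cosh z$. Therefore
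$\int h\ge\int_0^\infty q(2z)\,dz=\frac14\int q$.
\end{proof}

\section{Rejection from the arcsinh-mapped Student-t distribution}
\label{sec:rejection}

With $q$, $g$ and $h$ as in \eqref{q}, \eqref{g} and \eqref{h}, Lemma \ref{main}
leads to the following generator.

\begin{algorithm}[H]
\caption{Pearson IV generator for all $a>1/2$ and $s\in\RR$}\label{alg}
\begin{algorithmic}[1]
\State set $b\gets 2a-1$ and $m\gets\arcsinh(s/b)$
\Repeat
\State draw $U,V,U'$ independently and uniformly from $[0,1]$
\State set $Z\gets 2\arcsinh\bigl(\sin(2\pi V)\sqrt{U^{-1/b}-1}\,\bigr)$
\Until{$U'q(Z)\le h(Z)$}
\State \textbf{return} $X\gets\sinh(m+Z)$
\Comment{$X\inlaw P_{a,s}$}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm}
For all $a>1/2$ and $s\in\RR$, algorithm \ref{alg} returns a random variate with
density $f$, and its expected number of iterations is at most $4$. It has
properties {\rm (i)--(iii)}.
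\end{theorem}

\begin{proof}
This is von Neumann's rejection argument (see Devroye \cite[Section II.3]{D86}).
In each iteration, $Z$ has density $q/\int q$. Since $h\le q$, for every Borel
set $A$,
\[
\PROB\{Z\in A,\ U'q(Z)\le h(Z)\}=\frac{\int_A h}{\int q}.
\]
Thus the number of iterations is geometric with mean $\int q/\int h\le4$, and
the accepted $Z$ has density $h/\int h$. The latter is the density of
$\arcsinh(P_{a,s})-m$, so $X\inlaw P_{a,s}$. The set-up and each iteration
consist of a fixed number of elementary operations, none of which involves
$\gamma$.
\end{proof}

\begin{remark}
\textsc{the choice of scale.}
We have $g''(y)=-(b+s\sinh y)/\cosh^2 y$, so $h$ is not log-concave unless
$s=0$. However, $g''(m)=-b$, and $g'(y)\to\mp b$ as $y\to\pm\infty$. Neither the
curvature at the mode nor the decay rate of the tails depends upon $s$, which
suggests looking for an envelope that does not depend upon $s$ either. $\square$
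\end{remark}

\begin{remark}
\textsc{references.}
The map $\arcsinh$ is classical in this context. It defines Johnson's $S_U$
family \cite{Joh}, and it turns the diffusion with a Pearson IV stationary law
into one with constant diffusion coefficient (see Forman and S{\o}rensen
\cite{FS}). Changing the variable before applying rejection is also standard.
For example, Devroye \cite{D14} uses a logarithm and Power \cite{Pow} an inverse
hyperbolic tangent, in both cases to make another distribution log-concave.
Rejection from a Student-t law is the first method tried by Devroye and Hill
\cite[Section 3]{DH}. They use it without a shift and with $b$ degrees of
freedom, and its cost is then unbounded in $s$. The approach through $\arctan$
goes back to Devroye \cite[p.~308]{D86} and was implemented by Heinrich
\cite{Hei}. We are not aware of an earlier use of the comparison \eqref{key}.
$\square$
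\end{remark}

\section{Sharpening the rejection constant}\label{sec:sharp}

The bound in Theorem \ref{thm} is already no larger than those stated in
\cite{DH} for the three regions of Section \ref{sec:intro}. It ignores the mass
on one side of the mode. Taking both sides into account gives the worst case of
algorithm \ref{alg} exactly.

\begin{lemma}\label{sharp}
The supremum over $a>1/2$ and $s\in\RR$ of the expected number of iterations of
algorithm \ref{alg} is $2$.
\end{lemma}

\begin{proof}
Assume again that $m\ge0$, and write $h=e^{-b\psi}$. For $z\ge0$, we have
$\cosh(m+z)\ge\cosh m\cosh z$ and $\cosh m\le e^z\cosh(m-z)$. By \eqref{key},
\begin{align*}
\psi'(z)&\le\left(1+\frac1{\cosh z}\right)\tanh(z/2)=\tanh z,\\
-\psi'(-z)&\le(1+e^z)\tanh(z/2)=e^z-1\le 2\sinh z\le\sinh(2z).
\end{align*}
Hence $\psi(z)\le\log\cosh z$ and $\psi(-z)\le\sinh^2z$ for $z\ge0$. Given
$t>0$, define $r,\ell,w>0$ by
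\[
\cosh r=e^t,\qquad \sinh^2\ell=t,\qquad \cosh^2(w/2)=e^t .
\]
Then $\{h\ge e^{-bt}\}\supseteq[-\ell,r]$, while $\{q\ge e^{-bt}\}=[-w,w]$.
Since $t(e^t+1)\ge te^t\ge e^t-1$,
\[
\cosh(r+\ell)\ge\cosh r+\sinh r\sinh\ell
=e^t+\sqrt{t(e^{2t}-1)}\ge 2e^t-1=\cosh w .
\]
So $r+\ell\ge w$: for every $u\in(0,1)$, the set $\{h\ge u\}$ is at least half
as long as $\{q\ge u\}$. Integrating over $u$ gives $\int q\le2\int h$.

For the lower bound, fix $b$ and let $s\to\infty$. By \eqref{key}, $\psi'(z)$
tends to $(1+e^{-z})\tanh(z/2)=1-e^{-z}$, uniformly on compact sets. As
$h\le q$, dominated convergence yields
\[
\int h\ \longrightarrow\ \int_{\RR} e^{-b(z-1+e^{-z})}\,dz=(e/b)^b\,\Gamma(b).
\]
Also, $q(z)\ge e^{-b|z|}$, so $\int q\ge2/b$. The limit of $\int q/\int h$ is
therefore at least $2(b/e)^b/\Gamma(b+1)$, which tends to $2$ as $b\downarrow0$.
\end{proof}

\section{A statistical application}\label{sec:bayes}

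Devroye and Hill \cite{DH} apply their generators to the natural exponential
family of the convolved hyperbolic secant law (Morris \cite{Mor}). In that
family, an observation $y$ with sample size $n$ has likelihood proportional to
$e^{y\arctan(\mu)}(1+\mu^2)^{-n/2}$ as a function of the mean parameter $\mu$.
If the prior of $\mu$ is the law of $P_{a,s}$, then the posterior is the law of
$P_{a+n/2,\,s+y}$. Algorithm \ref{alg} samples from both. An update of the
parameters only requires new values of $b$, $m$ and $g(m)$, and by Lemma
\ref{sharp} a draw uses at most six uniform variates on average, whatever the
data.

\end{document}
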